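# An extremal types theorem for the largest eigenvalue of unitary ensembles

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* 60B20, 60G70, 42C05, 33E17.

**Abstract.** We study the largest of $n$ particles with logarithmic repulsion at inverse temperature $\beta=2$, for an arbitrary fixed reference measure $\mu$ with finite moments. We assume that it has a non-degenerate limit law under an affine normalization which changes negligibly from $n$ to $n+1$ and does not itself converge. We prove that the limit is the Tracy–Widom law, a hard edge Bessel law, or a Fredholm determinant of a Macdonald kernel. These are the counterparts of the Gumbel, Weibull and Fréchet types, and all three occur. The third is impossible when $e^{\varepsilon\sqrt{|x|}}$ is $\mu$-integrable for some $\varepsilon>0$, and the exponent $1/2$ is sharp. No regularity of $\mu$ is assumed.

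## 1 Introduction

Let $\mu$ be a positive measure on $\mathbb R$ with infinite support and finite moments of all orders. For $\beta\ge0$, the associated $\beta$-ensemble is the law
$$P_{n,\beta}(d\lambda_1,\dots,d\lambda_n)=\frac1{Z_{n,\beta}}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\mu(d\lambda_i).$$
We write $\lambda_{\max}$ for the largest particle and $F_n$ for its distribution function.

When $\beta=0$ the particles are independent and $F_n=F_1^n$. From this identity alone, Fisher and Tippett [8] and Gnedenko [10] deduced that every non-degenerate limit of $a_n(\lambda_{\max}-b_n)$ is of Gumbel, Weibull or Fréchet type. The three types correspond to translations, contractions and dilations of the line.

When $\mu$ is Gaussian and $\beta>0$ is fixed, the limit is the Tracy–Widom law of parameter $\beta$ [19, 17]. The passage between the two situations has been studied at high temperature. Allez and Dumaz [2] showed that this law, once rescaled, tends to the Gumbel law as $\beta\to0$. Pakzad [16] obtained Poisson extremes and Gumbel fluctuations when $\beta\ll1/(n\log n)$, and Lambert [12] when $n\beta$ converges.

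The discussion in [16], which is our starting point, presents both the Gumbel law and the Tracy–Widom law as universal. The two statements are of different strength. The first is part of a classification valid for every $\mu$. The second consists of sufficient conditions on the weight, such as analyticity or smoothness together with a regular equilibrium measure [6, 13, 4]. It leaves open which other laws an arbitrary $\mu$ might produce.

The closest result that we know is due to Eichinger, Lukić and Woracek [7]. They characterize the regularly varying scaling limits of the Christoffel–Darboux kernel at a fixed point, which covers the hard edge at $\beta=2$. The question for extremes differs in two ways: the centre $b_n$ may move, and only the law of one particle is known to converge. Links of other kinds between random matrices and extreme value theory are the free extreme values of [3], and the description of individual eigenvalues by independent variables in [22].

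Our goal is to prove the classification for $\beta=2$, which we assume from now on. Define the kernels
$$\mathcal A(x,y)=\int_0^\infty \mathrm{Ai}(x+z)\mathrm{Ai}(y+z)\,dz,\qquad \mathcal B_\nu(x,y)=\int_0^1J_\nu(2\sqrt{xz})J_\nu(2\sqrt{yz})\,dz,$$
$$\mathcal M_\nu(x,y)=4\int_1^\infty K_\nu(2\sqrt{xz})K_\nu(2\sqrt{yz})\,dz,$$
where $J_\nu$ and $K_\nu$ are the Bessel and Macdonald functions.

**Theorem 1.1.** *Let $\mu$ be a positive measure on $\mathbb R$ with infinite support and finite moments. Suppose that under $P_{n,2}$ the variable $a_n(\lambda_{\max}-b_n)$ converges in distribution to a non-degenerate law $F$, where $a_n>0$ and*

*(H1) $a_{n+1}/a_n\to1$ and $a_n(b_{n+1}-b_n)\to0$;*

*(H2) $(a_n,b_n)$ does not converge in $(0,\infty)\times\mathbb R$.*

*Then, up to an increasing affine change of variable, $F$ is of one of the following types.*

- ***Tracy–Widom:*** *$F(x)=\det(I-\mathcal A)_{L^2(x,\infty)}$ for $x\in\mathbb R$.*
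- ***Bessel:*** *$F(x)=\det(I-\mathcal B_\nu)_{L^2(0,-x)}$ for $x<0$, with $\nu>-1$. In this case the support of $\mu$ has a finite maximum $b$, and $x\mapsto\mu((b-x,b])$ is regularly varying at $0$ with index $\nu+1$.*
- ***Macdonald:*** *$F(x)=\det(I-\kappa\mathcal M_\nu)_{L^2(x,\infty)}$ for $x>0$ and $F(0)=0$, with $\kappa>0$ and $\nu$ real or purely imaginary.*

The first two types are classical. The Gaussian weight gives the Tracy–Widom law [19]. The weight $|x|^\nu e^x$ on $(-\infty,0)$ gives the Bessel law, with $a_n=n$ and $b_n=0$ [9, 20]. A Macdonald kernel appears in the representation theory of the infinite symmetric group [15], but we do not know of an earlier occurrence as an edge limit of $P_{n,2}$.

**Theorem 1.2.** *Let $0<\nu<1$, $0<\kappa<\pi^{-2}\cos^2(\pi\nu/2)$ and $0<\vartheta<1/2$. There are a measure $\mu$ with $\int e^{|x|^\vartheta}d\mu<\infty$ and a number $p>0$ such that $n^{-p}\lambda_{\max}$ converges in distribution to the Macdonald law with parameters $(\nu,\kappa)$.*

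Slightly lighter tails remove the third type.

**Corollary 1.3.** *Assume $\int e^{\varepsilon\sqrt{|x|}}d\mu<\infty$ for some $\varepsilon>0$. Then every non-degenerate limit of $a_n(\lambda_{\max}-b_n)$ under (H1) is of Tracy–Widom or Bessel type. It is of Tracy–Widom type unless $\mu/\mu(\mathbb R)$ lies in a classical Weibull domain of attraction.*

In particular, under these assumptions, a measure whose independent maxima are asymptotically Gumbel can only produce the Tracy–Widom law. The same holds for a measure whose support is unbounded above.

**Remark 1.4.** Conditions (H1) and (H2) are automatic when $\beta=0$. Condition (H2) only sets aside the case where $\lambda_{\max}$ converges with no rescaling. Condition (H1) says that one additional particle has a negligible effect.

Without (H1), every law $\varrho$ is a limit. Let $\varrho_k\to\varrho$ be compactly supported laws, and set $\mu=\sum_{k\ge1} B_k^{3-2k}\varrho_k(\cdot-B_k)$. Fix $B_1,\dots,B_{k-1}$ and let $B_k\to\infty$. Configurations with $j\ge1$ particles in the $k$-th cluster and $n-j$ in earlier ones have total weight $O(B_k^{j(2n-2k+3-2j)})$. For $n\le k$ this tends to $0$, except when $n=k$ and $j=1$, where the weight is of exact order $B_k$. If the $B_k$ grow fast enough, $\lambda_{\max}-B_n$ therefore converges in distribution to $\varrho$.

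**Remark 1.5.** It matters that $\mu$ does not depend on $n$: tuned weights $e^{-nV}$ give further laws [5]. Theorem 1.1 does not assert that a limit exists. We also do not determine the exact set of Macdonald parameters that occur. Imaginary orders and the boundary of the range in Theorem 1.2 are left undecided.

The proof rests on a substitute for $F_n=F_1^n$. For a smooth positive weight, put $G_n=F_nF_{n+1}'-F_{n+1}F_n'$. Then
$$\alpha_n\sqrt{G_{n-1}G_n}\,\Big(\log\frac{G_n}{G_{n-1}}\Big)'=2F_nF_n',\tag{1.1}$$
where $\alpha_n$ is a constant. The weight does not appear in this relation. Painlevé equations for gap probabilities are usually derived from a differential equation satisfied by the weight or the kernel [21]. Here they follow from (1.1) and the existence of a limit.

Section 2 proves (1.1), together with estimates that are uniform over all weights. Section 3 passes to the limit, solves the resulting equation and constructs the measures of Theorem 1.2.

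## 2 General model of the unitary ensemble with an arbitrary weight

### 2.1 Background and preliminaries

The facts on orthogonal polynomials used below can be found in [18]. Let $\mu_s$ be the restriction of $\mu$ to $(-\infty,s]$. By Heine's formula,
$$F_n(s)=\frac{\tau_n(s)}{\tau_n(\infty)},\qquad \tau_n(s)=\det\Big(\int x^{i+j}d\mu_s\Big)_{0\le i,j<n},\qquad \tau_0=1.$$

Let $s_0<s$ with $F_n(s)>0$. Equip the polynomials of degree less than $n$ with the scalar product of $L^2(\mu_s)$, and let $\omega_i\in[0,1]$ be the eigenvalues of the form $P\mapsto\int_{(s_0,s]}P^2d\mu$. Then
$$\frac{F_n(s_0)}{F_n(s)}=\prod_i(1-\omega_i).\tag{2.1}$$
Each factor is at least the whole product, so
$$\int P^2d\mu_{s_0}\ge\frac{F_n(s_0)}{F_n(s)}\int P^2d\mu_s\qquad(\deg P<n).\tag{2.2}$$

In the rest of Section 2, $\mu$ has a smooth positive density $w$. No estimate will depend on $w$, so the general case will follow by approximation.

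Let $\pi_n(x)=\pi_n(x;s)$ be the monic orthogonal polynomials of $\mu_s$, with squared norms $h_n(s)=\tau_{n+1}(s)/\tau_n(s)$. Set
$$p_n=\frac{\pi_n}{\sqrt{h_n}},\qquad R_n(x,y)=\sum_{k<n}p_k(x)p_k(y),\qquad \alpha_n^2=\frac{h_n(\infty)}{h_{n-1}(\infty)}.$$
Then $F_{n+1}/F_n=h_n(s)/h_n(\infty)\le1$. Conditionally on $\lambda_{\max}\le s$, the one-point function is $R_n(x,x)w(x)$, and its integral over $(s_0,s]$ is $\sum_i\omega_i$.

The zeros $z_{n,1}>\dots>z_{n,n}$ of $\pi_n$ lie below $s$. By interlacing, $z_{n,j}$ increases with $n$, and
$$\frac{\pi_{n-1}(x)}{h_{n-1}\pi_n(x)}=\sum_j\frac{c_j}{x-z_{n,j}},\qquad c_j>0.$$
The Christoffel–Darboux formula thus reads
$$R_n(x,y)=\frac{\pi_n(x)\pi_{n-1}(y)-\pi_{n-1}(x)\pi_n(y)}{h_{n-1}(x-y)}=\pi_n(x)\pi_n(y)\sum_j\frac{c_j}{(x-z_{n,j})(y-z_{n,j})}.\tag{2.3}$$

### 2.2 Partition functions

We introduce the following functions of $s$:
$$f_n=F_n',\qquad \ell_n=\frac{f_n}{F_n},\qquad d_n=\ell_{n+1}-\ell_n,\qquad G_n=F_nF_{n+1}d_n,$$
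$$u_n=\sum_j\frac1{s-z_{n,j}},\qquad \theta_n=\frac{\sum_jc_j(s-z_{n,j})^{-3}}{\sum_jc_j(s-z_{n,j})^{-2}}.$$
Note that $u_n$ increases with $n$, and that $0<\theta_n\le(s-z_{n,1})^{-1}$.

**Lemma 2.1.** *We have $d_n=p_n(s)^2w(s)$, $\ell_n=R_n(s,s)w(s)$, and*
$$\big(\log(G_n/w)\big)'=2u_n.\tag{2.4}$$
*For $n\ge1$,*
$$\big(\log(f_n/w)\big)'=2(u_n-\theta_n)=\frac2{\ell_n}\sum_{k<n}d_ku_k,\tag{2.5}$$
$$\alpha_n\sqrt{G_{n-1}G_n}\,(u_n-u_{n-1})=F_nf_n,\tag{2.6}$$
$$u_n'=\theta_n\ell_n-\sum_j(s-z_{n,j})^{-2}.\tag{2.7}$$

Relation (1.1) is the combination of (2.4) and (2.6).

*Proof.* Differentiating the orthogonality relations in $s$ gives
$$h_n'=\pi_n(s)^2w(s),\qquad \partial_s\pi_n(x;s)=-R_n(x,s)\pi_n(s)w(s).\tag{2.8}$$
The first formula yields the expressions for $d_n$ and $\ell_n$. By the second, the total derivative of $\log\pi_n(s;s)$ is $u_n-\ell_n$. Since $G_n=F_n^2\pi_n(s)^2w/h_n(\infty)$, this proves (2.4).

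Next we compute $\partial_x\log R_n(x,s)$ at $x=s$, once from (2.3) and once from the definition:
$$\partial_x\log R_n(x,s)\big|_{x=s}=u_n-\theta_n=\frac1{\ell_n}\sum_{k<n}d_ku_k.\tag{2.9}$$
From $f_n=F_n\sum_{k<n}G_k/(F_kF_{k+1})$ and (2.4),
$$\big(\log(f_n/w)\big)'=\ell_n+\frac1{\ell_n}\sum_{k<n}d_k(2u_k-\ell_k-\ell_{k+1}).$$
As $\sum_{k<n}d_k(\ell_k+\ell_{k+1})=\ell_n^2$, we obtain (2.5).

At $x=y=s$, formula (2.3) gives
$$\ell_n=\sqrt{h_n/h_{n-1}}\,\sqrt{d_{n-1}d_n}\,(u_n-u_{n-1}).$$
Together with $h_n/h_{n-1}=\alpha_n^2F_{n+1}F_{n-1}/F_n^2$, this is (2.6).

Finally, $u_n'=(\partial_x^2+\partial_x\partial_s)\log\pi_n(x;s)$ at $x=s$. The mixed derivative equals $\theta_n\ell_n$ by (2.8) and (2.9), which proves (2.7). ∎

### 2.3 Estimates: zeros and largest eigenvalue

**Lemma 2.2.** *For $s_0<s$, we have $s-z_{n,1}(s)\ge(s-s_0)F_n(s_0)$.*

*Proof.* Let $P=\pi_n/(x-z_{n,1})$. By orthogonality, $\int(x-z_{n,1})P^2d\mu_s=0$. Hence
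$$(s-z_{n,1})\int P^2d\mu_s=\int(s-x)P^2d\mu_s\ge(s-s_0)\int P^2d\mu_{s_0},$$
and (2.2) concludes. ∎

The densities $f_n$ can be as rough as $w$. The next lemma shows that their ratios are regular.

**Lemma 2.3.** *Let $1\le m\le n$ and $\varepsilon>0$. Suppose that*
$$s_1-s_0\ge\varepsilon,\qquad F_n(s_0)\ge\varepsilon,\qquad 1-F_m(s_1)\ge\varepsilon.$$
*There is a constant $C$, depending only on $\varepsilon$, such that for $m\le k\le n$:*

- *$f_k/f_m$ is non-decreasing, and its value at $s_1$ lies in $[\varepsilon,1/\varepsilon]$;*
- *$\ell_k(s_1)/\ell_m(s_1)\le C$, and $0\le u_k-u_m\le C$ on $[s_1,\infty)$;*
- *$\log(f_k/f_m)$ and $\log(G_k/f_m)$ are $C$-Lipschitz on $[s_1,\infty)$.*

*Proof.* Since $F_k\ge F_n$, it suffices to treat $k=n$. The last member of (2.5) is twice a weighted average of $u_0,\dots,u_{n-1}$, so it increases with $n$. Thus $\rho=f_n/f_m$ is non-decreasing. It follows that
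$$\rho(s_1)(1-F_m(s_1))\le1,\qquad F_n(s_1)\le\rho(s_1)F_m(s_1).$$
This gives the first point, and also $\ell_n/\ell_m=\rho F_m/F_n\le\varepsilon^{-2}$ at $s_1$.

By Lemma 2.2, $\theta_m,\theta_n\le\varepsilon^{-2}$ on $[s_1,\infty)$. By (2.5),
$$\theta_n\ell_n=\sum_{k<n}d_k(u_n-u_k)\ge\ell_m(u_n-u_m),$$
so $(u_n-u_m)(s_1)\le\varepsilon^{-4}$. By (2.7) and interlacing, $(u_n-u_m)'\le\theta_n\ell_n$. Therefore
$$u_n-u_m\le\varepsilon^{-4}+\varepsilon^{-2}\log(1/\varepsilon)\quad\text{on }[s_1,\infty).$$
The last point follows from (2.4) and (2.5). ∎

We also need a bound to the left of the truncation point.

**Lemma 2.4.** *Let $1\le m\le n$ and $\delta>0$, and fix $s$ with $z_{m,1}(s)\le s-4\delta$. Put $E(\zeta)=R_m(s,s)^{1/2}\pi_m(\zeta)/\pi_m(s)$. For complex $\zeta$ with $|\zeta-s|\le7\delta/2$,*
$$\tfrac14|E(\zeta)|^2\le R_m(\zeta,\bar\zeta)\le R_n(\zeta,\bar\zeta)\le64\,e^{56\delta(u_n-u_m)}\,\frac{\ell_n}{\ell_m}\,|E(\zeta)|^2.$$

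*Proof.* The ratios $|\zeta-z_{m,j}|/(s-z_{m,j})$ lie in $[1/8,2]$. By (2.3), $R_m(\zeta,\bar\zeta)/|E(\zeta)|^2$ lies in $[1/4,64]$.

For $m\le k<n$, set $v_j=(s-z_{k,j})^{-1}$ and $v_j'=(s-z_{m,j})^{-1}$, with $v'_j=0$ for $j>m$. Then $v_j\ge v_j'$, and
$$\left|\frac{p_k(\zeta)/p_k(s)}{\pi_m(\zeta)/\pi_m(s)}\right|=\prod_{j\le k}\left|\frac{1+(\zeta-s)v_j}{1+(\zeta-s)v_j'}\right|\le\prod_{j\le k}\big(1+28\delta(v_j-v_j')\big)\le e^{28\delta(u_k-u_m)}.$$
Summing the resulting bounds on $|p_k(\zeta)|^2$ gives the claim. ∎

## 3 Limit laws of the largest eigenvalue

This section proves the three results of the introduction. Except during the construction in Section 3.5 and the proof of Corollary 1.3, we work under the assumptions of Theorem 1.1.

### 3.1 Formulation of the limit problem

Let $x_-<x_+$ be the infimum and supremum of the support of $F$. If exactly one of them is finite, we shift $b_n$ so that it equals $0$. This preserves (H1) and (H2).

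We first extract a connected family of affine maps from the normalization, as is done for maxima of independent, non-identically distributed variables [14]. Put $A_n(x)=b_n+x/a_n$, and equip the group of increasing affine maps with its left-invariant hyperbolic metric $\mathrm d$. Condition (H1) says that $\mathrm d(A_n,A_{n+1})\to0$.

By (H2), $(A_n)$ is not a Cauchy sequence. So there is $\eta>0$ such that every $N$ has a first $N'>N$ with $\mathrm d(A_N,A_{N'})\ge\eta$. We call $\{N,\dots,N'+1\}$ the *window* of $N$.

Along a subsequence of any sequence $N\to\infty$, the sets $\{A_N^{-1}A_k: k\text{ in the window}\}$ converge in Hausdorff distance to a compact connected set $\Gamma$. This set contains the identity and a point at distance $\eta$ from it. We say that $k=k(N)$ *represents* $g\in\Gamma$ if $A_N^{-1}A_k\to g$. Every $g\in\Gamma$ is represented, and every sequence of indices in the windows has a subsequence representing some $g$.

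For each $N$, replace $\mu$ by its image under $A_N^{-1}$, convolved with a centred Gaussian. As the variance tends to $0$, the finitely many functions $F_k$ of the window converge weakly to the unsmoothed ones, and the $\alpha_k$ converge. We take the variance so small that the $F_k$ change by at most $1/N$ in Lévy distance, and the $\alpha_k$ by at most a factor $2$.

Until the end of Section 3.3, the notation of Section 2 refers to this smoothed measure. Thus
$$F_k\to F_g:=F\circ g^{-1}\quad\text{weakly, when $k$ represents $g$.}$$
Since $F_k\le F_N$, we have $F_g\le F$. Comparing quantiles gives
$$g(x)\ge x\qquad(g\in\Gamma,\ x_-<x<x_+).\tag{3.1}$$

### 3.2 Endpoints of the support

**Proposition 3.1.** *Every $g\in\Gamma$ fixes those of $x_-,x_+$ that are finite. On $(x_-,\infty)$ we have $dF_g=\rho^g\,dF$, where $\rho^g$ is non-decreasing, and $\log\rho^g$ is locally bounded and locally Lipschitz, uniformly in $g$.*

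*Proof.* Suppose that $x_-$ is finite and is moved by some element of $\Gamma$. By connectedness, there is $g\in\Gamma$ with $x:=g(x_-)\in(x_-,x_+)$. Let $n$ represent $g$.

Apply Lemma 2.2 at the index $N$, with $s_0=(x_-+x)/2$. It gives $\delta>0$ such that, for large $N$,
$$x_-<x-2\delta,\qquad s:=x+\delta<x_+,\qquad z_{N,1}(s)\le s-4\delta.$$
All polynomials in this argument are those of $\mu_s$. Lemma 2.3, applied at the points $x+\delta/2<s$, bounds $u_n-u_N$ and $\ell_n/\ell_N$ at $s$. Lemma 2.4 then gives
$$\tfrac14|E(\zeta)|^2\le R_N(\zeta,\bar\zeta)\le R_n(\zeta,\bar\zeta)\le C|E(\zeta)|^2\qquad(|\zeta-s|\le7\delta/2).\tag{3.2}$$

Let $\xi_N$ be the measure $E^2d\mu$ on $[x-2\delta,s]$. By (3.2) and (2.1), its mass is at most $4\log(1/F_N(x-2\delta))$, which is bounded. Let $\xi$ be a weak limit point.

The density of a maximum is bounded by the one-point function. Hence $dF_k\le C\,d\xi_N$ on $[x-2\delta,s]$ for $N\le k\le n$. By connectedness, each point of $(x-2\delta,x)$ is the left endpoint of the support of some $F_{g'}$, and such a $g'$ is represented by indices $k\le n$. So the support of $\xi$ contains $(x-2\delta,x)$.

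Now apply (2.1) at the index $n$, with $s_0=x-\delta$. The left side tends to $0$, while $\sum_i\omega_i$ is bounded by (3.2). Thus $\max_i\omega_i\to1$. There are therefore polynomials $P_N$ of degree less than $n$ with
$$\int P_N^2\,d\mu_s=1,\qquad \int_{x-\delta}^sP_N^2\,d\mu\to1.\tag{3.3}$$
By (3.2), the holomorphic functions $P_N/E$ are uniformly bounded on the disc. Any limit point vanishes $\xi$-almost everywhere on $(x-2\delta,x-\delta)$, hence identically. But then $\int(P_N/E)^2d\xi_N\to0$ along a subsequence, which contradicts (3.3).

So every $F_g$ has left endpoint $x_-$. Lemma 2.3 now applies to the whole window, for any $s_0<s_1$ in $(x_-,x_+)$. If $k$ represents $g$, the Arzelà–Ascoli theorem provides a limit point $\rho^g$ of $f_k/f_N$ with the stated properties. Since $\rho^g>0$, the laws $F_g$ and $F$ have the same right endpoint. ∎

Since $\Gamma$ is not reduced to the identity, at most one endpoint is finite. Three cases remain, and in each we use a coordinate $y\in\mathbb R$:

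| $\gamma$ | $(x_-,x_+)$ | $s=S(y)$ |
|---|---|---|
| $0$ | $\mathbb R$ | $y$ |
| $-1$ | $(-\infty,0)$ | $-e^{-y}$ |
| $1$ | $(0,\infty)$ | $e^{y}$ |

In all cases $S'(y)=e^{\gamma y}$. By (3.1) and connectedness, $\Gamma$ consists of the translations $y\mapsto y+t$ with $t\in[0,T]$, for some $T>0$. We now speak of indices representing $t$.

When $\gamma=-1$, the law $F$ has no atom at $0$. Otherwise $\rho^g(0)=1$, so that $\rho^g\le1$ on the support, and $F_g=F$ for every $g\in\Gamma$. Consequently $\Phi=F\circ S$ satisfies $\Phi(+\infty)=1$ in all three cases.

### 3.3 Convergence to a differential equation

**Proposition 3.2.** *There are a smooth function $q>0$ on $\mathbb R$ and a constant $c\ge0$ such that*
$$\Phi(y)=\exp\Big(-\int_y^\infty\sigma\Big),\qquad\sigma(y)=\int_y^\infty q^2,$$
$$(\log q)''=q^2-c\,e^{\gamma y}\frac{\sigma}{q^2}.\tag{3.4}$$
*In particular $\Phi(-\infty)=0$.*

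*Proof.* We regard the functions of Section 2 as functions of $y$, through $s=S(y)$. For $k$ in the window, write
$$f_k=\rho_kf_N,\qquad G_k=\varepsilon_k\chi_kf_N,$$
where the constant $\varepsilon_k>0$ is chosen so that $\chi_k(0)=1$. By Lemma 2.3, $\log\rho_k$ and $\log\chi_k$ are locally bounded and locally Lipschitz, uniformly in $N$ and $k$.

The definition of $G_k$, together with (2.4) and (2.6), gives two identities in which $f_N$ has cancelled:
$$\frac{\rho_n}{F_n}-\frac{\rho_m}{F_m}=\sum_{m\le k<n}\frac{\varepsilon_k\chi_k}{F_kF_{k+1}},\tag{3.5}$$
$$\frac d{dy}\log\frac{\chi_k}{\chi_{k-1}}=2e^{\gamma y}(u_k-u_{k-1})=2\delta_ke^{\gamma y}\frac{F_k\rho_k}{\sqrt{\chi_{k-1}\chi_k}},\qquad\delta_k=\frac1{\alpha_k\sqrt{\varepsilon_{k-1}\varepsilon_k}}.\tag{3.6}$$

*Step 1: the density.* By Proposition 3.1, $d\Phi(\cdot-t)=\rho^td\Phi$ for $t\in[0,T]$. Hence $d\Phi$ has support $\mathbb R$ and no atoms. The function $\rho^t$ is therefore unique, and so continuous in $t$. Integrating in $t$ gives
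$$\big(\Phi(y)-\Phi(y-T)\big)\,dy=\Big(\int_0^T\rho^t(y)\,dt\Big)d\Phi(y).$$
Thus $\phi=\Phi'$ is continuous and positive. Set $\sigma=\phi/\Phi$. If $k$ represents $t$, then $F_k\to\Phi(\cdot-t)$ and $\rho_k\to\phi(\cdot-t)/\phi$, locally uniformly.

*Step 2: the function $q$.* Let $m$ and $n$ represent $t$ and $t+h$, with $h>0$. The left side of (3.5) converges to
$$D_{t,h}(y)=\frac{\sigma(y-t-h)-\sigma(y-t)}{\phi(y)}.$$
The right side is positive, so $\sigma$ is non-increasing. For $y,y'$ in a compact set, each term on the right changes by a factor at most $e^{C|y-y'|+o(1)}$ between $y$ and $y'$. Hence
$$D_{t,h}(y)\le e^{C|y-y'|}D_{t,h}(y'),\tag{3.7}$$
with $C$ independent of $t$ and $h$.

As $h\to0$, the functions $D_{0,h}/h$ are bounded at any point where the monotone function $\sigma$ is differentiable. By (3.7) they are locally bounded and equicontinuous. It follows that $\sigma$ is $C^1$, and that $\sigma'$ vanishes either everywhere or nowhere. Since $\sigma$ is positive and integrable at $+\infty$, we get $\sigma'=-q^2$ with $q$ continuous and positive. This proves the formulas for $\sigma$ and $\Phi$.

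*Step 3: convergence of $\chi_k$.* Put $\Omega=\Phi q$ and $\Psi_t(y)=\Omega(y-t)^2/\phi(y)$. By (3.5), with $m,n$ as above,
$$\frac{\sum_{m\le k<n}\varepsilon_k\chi_k(y)}{\sum_{m\le k<n}\varepsilon_k}=\big(1+O(h)+o(1)\big)\frac{\Phi(y-t)^2D_{t,h}(y)}{\Phi(-t)^2D_{t,h}(0)}.$$
The last fraction tends to $\Psi_t(y)/\Psi_t(0)$ as $h\to0$.

For fixed $y$, the sequence $\chi_k(y)$ is monotone in $k$, by (3.6) and $\chi_k(0)=1$. So if $k$ represents $t\in(0,T)$, then $\chi_k(y)$ lies between the averages corresponding to $[t-h,t]$ and $[t,t+h]$. Therefore $\chi_k\to\Psi_t/\Psi_t(0)$, locally uniformly by equicontinuity.

*Step 4: the equation.* Let $0<t<t+h<T$. By Steps 1 and 3, for $m<k\le n$,
$$\frac{F_k\rho_k}{\sqrt{\chi_{k-1}\chi_k}}(y)=\Psi_t(0)\,\frac{\sigma}{q^2}(y-t)\,(1+o(1)).$$
Here the error tends to $0$ as $N\to\infty$ and then $h\to0$, uniformly in $k$ and locally uniformly in $y$.

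Sum (3.6) over these $k$, and integrate against a non-negative test function $\psi$. Along a subsequence, $\Psi_t(0)\sum_k\delta_k$ has a finite limit $c_h\ge0$, which does not depend on $\psi$. We obtain, as $h\to0$,
$$-\int\psi'(y)\log\frac{\Omega(y-t-h)}{\Omega(y-t)}\,dy=(1+o(1))\,c_h\int\psi(y)e^{\gamma y}\frac{\sigma}{q^2}(y-t)\,dy.$$
After division by $h$, the left side tends to $-\langle(\log\Omega)''(\cdot-t),\psi\rangle$, in the sense of distributions. So $c_h/h$ has a finite limit, and for some $c\ge0$,
$$(\log\Omega)''=-c\,e^{\gamma y}\sigma/q^2.\tag{3.8}$$
Since $(\log\Phi)''=-q^2$, this is (3.4). The right side of (3.4) is continuous, so $q$ is $C^2$, and then smooth. ∎

We record one consequence for later. At $y=0$, identities (3.5), (3.6) and Lemma 2.3 show that $\sum_{N\le k\le N'}\varepsilon_k$ and $\sum_{N<k\le N'}\delta_k$ are bounded. By the Cauchy–Schwarz inequality,
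$$\sum_{N<k\le N'}\alpha_k^{-1/2}=\sum_{N<k\le N'}\delta_k^{1/2}(\varepsilon_{k-1}\varepsilon_k)^{1/4}\le C.\tag{3.9}$$

### 3.4 The Tracy–Widom and Bessel cases: $\gamma=0$ and $\gamma=-1$

We use the following elementary blow-up property. If $U''\ge c_0e^{2U}$ with $c_0>0$, then $U$ becomes infinite in any direction in which it is initially non-decreasing. This happens within a distance controlled by $c_0$ and a lower bound on the initial value.

In particular $c>0$, since $(\log q)''=q^2$ has no solution on $\mathbb R$. When $\gamma=\pm1$, we make $c=1$ by translating $y$, which amounts to rescaling $x$.

Equation (3.4) can be written $q^4-qq''+q'^2=ce^{\gamma y}\sigma$. Differentiating and dividing by $q^2$ gives
$$\Big(\frac{q''-\gamma q'}q\Big)'=4qq'-\gamma q^2+ce^{\gamma y}.$$
Therefore
$$q''-\gamma q'=(W+2q^2+\gamma\sigma)\,q,\qquad W'=ce^{\gamma y}.\tag{3.10}$$

**The case $\gamma=0$.** After an affine change of variable, (3.10) becomes the Painlevé II equation $q''=yq+2q^3$. Near $+\infty$, $q$ is positive, convex and square integrable, so it tends to $0$.

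By Hastings and McLeod [11], such a solution is asymptotic to $k\,\mathrm{Ai}$ and is determined by $k$. It changes sign infinitely often if $0<|k|<1$, and it has a real pole if $|k|>1$. Our solution is positive on all of $\mathbb R$, so $k=1$. For this solution, Tracy and Widom [19] proved
$$\exp\Big(-\int_y^\infty(x-y)q(x)^2dx\Big)=\det(I-\mathcal A)_{L^2(y,\infty)}.$$
The left side is $\Phi(y)$.

**The case $\gamma=-1$.**

**Lemma 3.3.** *Let $q$ be as in Proposition 3.2, with $\gamma=-1$ and $c=1$. Then $1-\Phi(y)\sim Ce^{-2ry}$ at $+\infty$ for some $C,r>0$, and $r$ determines $q$.*

*Proof.* By (3.8), $\Omega$ is log-concave, and it is square integrable at $+\infty$. Since $\Phi$ increases, there is $r_0>0$ with $q(x)/q(y)\le e^{-r_0(x-y)}$ for all large $y$ and all $x\ge y$. So $\sigma/q^2$ is bounded at $+\infty$, and $(\log\Omega)''=O(e^{-y})$. Hence $(\log q)'$ converges exponentially fast to some $-r<0$. This gives the asymptotics of $1-\Phi$.

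Next we show that $q$ is bounded below near $-\infty$. For $y\le0$ we have $e^{-y}\sigma\ge\sigma(0)$. So at any $y\le0$ where $q^4\le\sigma(0)/2$,
$$(-\log q)''\ge\frac{\sigma(0)}{2q^2}.$$
Starting from such a point and moving in a direction in which $q$ does not increase, the blow-up property makes $q$ vanish within a bounded distance, unless we reach $y=0$ first. Thus $q^4>\sigma(0)/2$ for all sufficiently negative $y$.

Let now $q_1,q_2$ be two solutions with the same $r$. Then $H=\log(q_2/q_1)$ has a finite limit $H_\infty$ at $+\infty$, which we may assume non-negative. By (3.4),
$$H''(y)=q_1(y)^2\big(e^{2H(y)}-1\big)+e^{-y}\int_y^\infty\frac{q_1(x)^2}{q_1(y)^2}\Big(1-e^{-2(H(y)-H(x))}\Big)dx.\tag{3.11}$$
Put $U=-H'$, which is integrable at $+\infty$. For large $y$, the two parentheses in (3.11) are bounded positive multiples of $H_\infty+\int_y^\infty U$ and of $\int_y^xU$. Integrating (3.11) from $y$ to $\infty$ therefore gives
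$$U=H_\infty U_0+\mathcal TU\quad\text{on }(y_0,\infty).$$
Here $U_0>0$ is integrable, and $\mathcal T$ is a positive linear operator on $L^1(y_0,\infty)$. Its norm is at most
$$C\int_{y_0}^\infty\!\!\int_y^\infty\big(q_1(x)^2+e^{-x}\big)\,dx\,dy,$$
which is less than $1$ for large $y_0$.

If $H_\infty=0$, then $U=0$. So $q_1=q_2$ near $+\infty$, and then everywhere, by uniqueness for the differential system satisfied by $(q,q',\sigma)$.

If $H_\infty>0$, the Neumann series gives $H'<0$ on $(y_0,\infty)$. By (3.11), $H''(y)>0$ as long as $H'<0$ on $(y,\infty)$, so $H'<0$ on all of $\mathbb R$. Then $H''\ge q_1^2(e^{2H}-1)\ge c_0e^{2H}$ near $-\infty$. So $H$ blows up at a finite point, which is a contradiction. ∎

For each $\nu>-1$, the Bessel law is the limit for the weight $|x|^\nu e^x$ on $(-\infty,0)$, with $a_n=n$ and $b_n=0$ [9, 20]. Proposition 3.2 therefore applies to it, with $\gamma=-1$. The first term of its Fredholm series gives $1-F(-x)\sim Cx^{\nu+1}$ as $x\downarrow0$, that is, $2r=\nu+1$. These laws realize every $r>0$. By Lemma 3.3, there are no others up to scaling.

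### 3.5 The Macdonald case: $\gamma=1$

We first construct examples, and then use them to identify all the solutions. The construction discretizes a self-similar Stieltjes string. For Favard's and Stieltjes's theorems, see [1].

*Proof of Theorem 1.2.* Choose $p>0$ with $\vartheta<1/(2+p)$, and set
$$z_n=(n+1)^{-p},\qquad L_n=\int_{z_{n+1}}^{z_n}z^{\nu-1}dz,\qquad M_n=\int_{z_{n+1}}^{z_n}z^{-\nu}dz.$$
Define polynomials by
$$Q_0=1,\qquad Q_{n+1}-Q_n=xL_n\sum_{j\le n}M_jQ_j.$$
The polynomials $e_n=\sqrt{M_n}\,Q_n$ satisfy a symmetric three-term recurrence whose coefficients are $O((n+1)^{2+p})$. By Favard's theorem, they are orthonormal for a linear functional $\mathcal L$, and the recurrence gives $\mathcal L(x^{2n})\le(Cn^{2+p})^{2n}$ for $n\ge1$. For a finite sum $P=\sum t_nM_nQ_n$,
$$\mathcal L(P^2)=\sum_n M_nt_n^2,\qquad\mathcal L(xP^2)=-\sum_n\frac{(t_{n+1}-t_n)^2}{L_n}\le0.\tag{3.12}$$

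*Asymptotics on the positive axis.* For $x>0$, $Q_n(x)$ increases to a finite limit $Q_\infty(x)$, because $\sum L_n$ and $\sum M_n$ converge. The recursion gives
$$Q_{2n+1}\ge Q_n\Big(1+x\sum_{n\le j\le i\le2n}M_jL_i\Big)\ge Q_n(1+c_0xz_n).$$
Define $v(x,z)=Q_n(x)/Q_\infty(x)$ for $z_{n+1}<z\le z_n$, and $v(x,z)=0$ for $z>1$. Applying the last bound twice,
$$0\le v(x,z)\le C(1+xz)^{-2}.\tag{3.13}$$
The recursion also gives
$$1-\frac{Q_n}{Q_\infty}=x\sum_{i\ge n}L_i\sum_{j\le i}M_j\frac{Q_j}{Q_\infty}.$$
The functions $z\mapsto v(x,z/x)$ are monotone. By (3.13) and dominated convergence, each of their limit points $U$ as $x\to\infty$ satisfies
$$U(z)=1-\int_0^z\zeta^{\nu-1}\int_\zeta^\infty U(\xi)\xi^{-\nu}d\xi\,d\zeta,\qquad U(\infty)=0.$$
Thus $(z^{1-\nu}U')'=z^{-\nu}U$ and $U(0)=1$, so that
$$U(z)=\frac{2}{\Gamma(\nu)}z^{\nu/2}K_\nu(2\sqrt z).$$
By monotonicity, the convergence is locally uniform on $(0,\infty)$.

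*The measure.* For a large $x_0$, put
$$\mu_+(dx)=\kappa\,\Gamma(\nu)^2\frac{x^{-\nu}}{Q_\infty(x)^2}1_{x>x_0}\,dx,\qquad \mathcal S(x,z)=\sqrt\kappa\,\Gamma(\nu)(xz)^{-\nu/2}v(x,z)1_{x>x_0}.$$
The measure $\mu_+$ has finite moments, since $Q_\infty\ge Q_n$ for every $n$. For $P$ as in (3.12), let $\psi(z)=t_nz^{-\nu/2}$ on $(z_{n+1},z_n]$. Viewing $\mathcal S$ as an operator on $L^2(0,\infty)$, we have $\mathcal L(P^2)=\|\psi\|^2$ and $\int P^2d\mu_+=\|\mathcal S\psi\|^2$.

We bound $\|\mathcal S\|$ by Schur's test with the weight $x^{-1/2}$. The relevant constant is
$$\sqrt\kappa\int_0^\infty2K_\nu(2\sqrt z)\,z^{-1/2}dz=\frac{\pi\sqrt\kappa}{\cos(\pi\nu/2)}<1.$$
By dominated convergence, $\sqrt x\int\mathcal S(x,z)z^{-1/2}dz$ tends to this constant as $x\to\infty$. So does $\sqrt z\int\mathcal S(x,z)x^{-1/2}dx$ as $z\to0$, even without the cutoff $x>x_0$. For $z$ bounded away from $0$, the latter quantity tends uniformly to $0$ as $x_0\to\infty$, by (3.13). Hence $\|\mathcal S\|<1$ for large $x_0$.

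By this and (3.12), the functional $\mathcal L_-=\mathcal L-\int\cdot\,d\mu_+$ satisfies $\mathcal L_-(P^2)\ge0$ and $\mathcal L_-(-xP^2)\ge0$ for every $P$. By Stieltjes's theorem, it is represented by a positive measure $\mu_-$ on $(-\infty,0]$. The measure $\mu=\mu_-+\mu_+$ has the $e_n$ as its orthonormal polynomials. The bound on $\mathcal L(x^{2n})$ gives $\int e^{|x|^\vartheta}d\mu<\infty$.

*The limit.* On the positive axis, the correlation kernel of $P_{n,2}$ with respect to Lebesgue measure is
$$\int_{z_n}^\infty\mathcal S(x,z)\mathcal S(y,z)\,dz.$$
For $s>0$, dominated convergence gives $\mathcal S(x/z_n,z_nz)\to2\sqrt\kappa K_\nu(2\sqrt{xz})$ in $L^2((s,\infty)\times(1,\infty))$. The rescaled kernels therefore converge in trace norm, and
$$F_n(s/z_n)\to\det(I-\kappa\mathcal M_\nu)_{L^2(s,\infty)}.$$
The limit is continuous and tends to $1$ as $s\to\infty$. It tends to $0$ as $s\to0$, because it is at most the exponential of minus the trace, and the trace diverges logarithmically. ∎

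**Lemma 3.4.** *Let $q$ be as in Proposition 3.2, with $\gamma=1$ and $c=1$. Then $\Phi(y)=\det(I-\kappa\mathcal M_\nu)_{L^2(e^y,\infty)}$ for some $\kappa>0$ and some $\nu$ with $\nu^2\in\mathbb R$.*

*Proof.* We first describe the positive solutions of (3.4) near $+\infty$ for which $\sigma$ is integrable. In (3.10), write $W=e^y+(\nu^2-1)/4$ and $V=2q^2+\sigma$. Then $e^{-y/2}q$ solves
$$Z''=(e^y+\nu^2/4+V)Z.$$
For $V=0$, the decaying solution is $Z_\nu(y)=K_\nu(2e^{y/2})$. Since $V$ is integrable, the perturbed equation has the solution $Z_\nu Y$, where $Y$ is the bounded solution of
$$Y(y)=1+\int_y^\infty\Big(Z_\nu(x)^2\int_y^xZ_\nu^{-2}\Big)V(x)Y(x)\,dx.\tag{3.14}$$
The parenthesis is bounded for large $y$. Every linearly independent solution grows, so $q=\sqrt\kappa\,\varphi_\nu Y$ for some $\kappa>0$, where $\varphi_\nu=2e^{y/2}Z_\nu$. Inserting this into $V$ gives
$$q^2=\kappa\varphi_\nu^2\,\big(1+O(\exp(-e^{y/2}))\big).\tag{3.15}$$
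With $V$ expressed in terms of $Y$, equation (3.14) is a contraction near $+\infty$. So $(\nu^2,\kappa)$ determines $q$ there.

Conversely, the expansion
$$K_\nu(x)=\sqrt{\frac{\pi}{2x}}\,e^{-x}\Big(1+\frac{4\nu^2-1}{8x}+O(x^{-2})\Big)$$
shows that (3.15) determines $(\nu^2,\kappa)$. For general $c$, the function $\varphi_\nu$ is translated by $\log c$, and the same expansion determines $c$ as well.

Now let $\Delta(y)=\det(I-\kappa\mathcal M_\nu)_{L^2(e^y,\infty)}$. A logarithmic change of variables gives $\Delta=\det(I-\kappa\mathcal H_y^2)$, where $\mathcal H_y$ has kernel $\varphi_\nu(y+x+x')$ on $L^2(0,\infty)$. This function is entire in $(\nu,\kappa)$ and real analytic in $y$.

We have $(\operatorname{Tr}\mathcal H_y^2)''=\varphi_\nu(y)^2$. For large $y$, the Hilbert–Schmidt norms of $\mathcal H_y$ and its first two derivatives are $O(e^{Cy}|\varphi_\nu(y)|)$. The trace expansion of $\log\Delta$ then shows that $-(\log\Delta)''$ has the asymptotics (3.15).

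For the parameters of Theorem 1.2, $\Delta$ comes from a limit law satisfying (H1) and (H2). It therefore obeys (3.4), and $c=1$ by these asymptotics. In terms of $\sigma=\Delta'/\Delta$, the equation is
$$\sigma'\sigma'''-\sigma''^2+2\sigma'^3=2e^y\sigma\sigma'.$$
After denominators are cleared, this is an identity between entire functions of $(\nu,\kappa)$. It holds on an open subset of $\mathbb R^2$, hence for all $(\nu,\kappa)$.

So for any real $\nu^2$ and any $\kappa>0$, the determinant provides, near $+\infty$, the solution with parameters $(\nu^2,\kappa)$. Thus $\Phi$ coincides with one of these determinants near $+\infty$. Both are real analytic, so they coincide on $\mathbb R$. ∎

### 3.6 Consequences for the reference measure

It remains to prove the regular variation statement of Theorem 1.1, and Corollary 1.3. We return to the original measure and the original variable.

Let $\gamma=\pm1$, and consider consecutive windows $N_{j+1}=N_j'$. Write $\hat a_j=a_{N_j}$ and $\hat b_j=b_{N_j}$. By Section 3.2, the only possible limit point of $A_{N_j}^{-1}A_{N_{j+1}}$ is the map $x\mapsto e^{\gamma\eta}x$. Hence
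$$\hat a_j/\hat a_{j+1}\to e^{\gamma\eta},\qquad\hat a_j(\hat b_{j+1}-\hat b_j)\to0.\tag{3.16}$$

*End of the proof of Theorem 1.1.* Let $\gamma=-1$. By (3.16), $\hat a_j$ grows geometrically, and $\hat b_j$ has a limit $b$ with $\hat a_j(b-\hat b_j)\to0$. We may take $b=0$. For $s>0$ we have $F_1(s)\ge F_{N_j}(s)\to1$, so $\mu$ vanishes on $(0,\infty)$.

Fix a large $j_0$. Given $J>j_0$, smooth $\mu$ so slightly that Lemma 2.3 applies to all the pairs $(N_j,N_{j+1})$ with $j_0\le j<J$. We use it in the variable $\hat a_js$, with $s_0=-2$, $s_1=-1$ and a fixed $\varepsilon$. It gives
$$u_{N_{j+1}}-u_{N_j}\le C\hat a_j\quad\text{on }[-1/\hat a_j,\infty).$$
Lemma 2.2 bounds $u_{N_{j_0}}$. Summing, we get $u_{N_J}\le C\hat a_J$ on $[-1/\hat a_J,\infty)$. By (2.5), $\log(f_{N_J}/w)$ is $C\hat a_J$-Lipschitz there.

Removing the smoothing, we obtain, for $x,x'\in(0,1)$,
$$\frac{\mu((-x'/\hat a_J,0])}{\mu((-x/\hat a_J,0])}=e^{O(x+x')}\,\frac{1-F_{N_J}(-x'/\hat a_J)}{1-F_{N_J}(-x/\hat a_J)}.$$
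Fix $\lambda>0$, and take $x'=\lambda x$ with $x\in[\delta,e^{2\eta}\delta]$. As $J$ varies, the points $x/\hat a_J$ cover a right neighbourhood of $0$. Let $J\to\infty$ and then $\delta\to0$. Since $1-F(-x)\sim Cx^{\nu+1}$, the ratio tends to $\lambda^{\nu+1}$. This is the asserted regular variation. ∎

*Proof of Corollary 1.3.* We first show that (H2) holds. Otherwise $\lambda_{\max}$ itself has a non-degenerate limit. Then there are $s_0<s$ with $\mu((s_0,s])>0$ and $\inf_nF_n(s_0)>0$. By (2.2), there is $c_0>0$ such that
$$\int P^2d\mu_{s_0}\ge c_0\int P^2d\mu_s\quad\text{for every polynomial }P.$$
On the other hand, polynomials are dense in $L^2(\mu_s)$. Indeed, the substitution $x=s-t^2$ turns $\mu_s$ into a symmetric measure with an exponential moment, for which even polynomials are dense among even functions. Approximating $1_{(s_0,s]}$ gives a contradiction.

So Theorem 1.1 applies. Suppose that $\gamma=1$. Rescaling by $A_N^{-1}$ multiplies $\alpha_k$ by $a_N$. Estimate (3.9) holds along a subsequence of every sequence of windows, so for the original measure,
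$$\sum_{N_j<k\le N_{j+1}}\alpha_k^{-1/2}\le C\hat a_j^{1/2}.$$
By (3.16), $\hat a_j$ decays geometrically. Hence $\sum_k\alpha_k^{-1/2}<\infty$.

However, the moment assumption gives
$$(\alpha_1\cdots\alpha_n)^2=\frac{h_n(\infty)}{h_0(\infty)}\le\frac1{\mu(\mathbb R)}\int x^{2n}d\mu\le(Cn)^{4n}.$$
Carleman's inequality then yields
$$e\sum_k\alpha_k^{-1/2}\ge\sum_n(\alpha_1\cdots\alpha_n)^{-1/(2n)}=\infty.$$
This contradiction excludes the Macdonald type.

Finally, the condition on $\mu$ in the Bessel case of Theorem 1.1 is Gnedenko's criterion [10] for the Weibull domain of attraction of index $\nu+1$. ∎
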